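\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf Necessary and Sufficient Conditions for Uniform Large Deviations of the Kernel Regression Estimator on Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - Louani and Ould Maouloud stated a large deviation principle for the denominator and numerator of the Nadaraya-Watson estimator on functional data, and a uniform Chernoff-type theorem under an entropy condition. Both require exponential moments of all orders. We prove the principle for responses with merely exponential tails, and we determine exactly when it holds uniformly over a compact class of curves. The criterion is a multiplier average of the kernel weights, and the kernel need not be continuous. For a Gaussian covariate with eigenvalues of order $j^{-2\alpha}$ and a Sobolev ellipsoid of order $s>\alpha$, the criterion is $n\phi(h)/(\log n)^{\alpha/s}\to\infty$, where $\phi$ is the small ball probability.
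\end{quote}

\section{INTRODUCTION}

In regression on a random curve, kernel methods are governed by the probability that the curve falls in a small ball. The monograph of Ferraty and Vieu (2006) describes this theory, and Ferraty {\it et al} (2010) give uniform rates of convergence in terms of metric entropy. We are concerned with the exponential rate at which the probability of an error of fixed size decays.

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. pairs, with $X_i$ in a separable semi-metric space $(\mathcal E,d)$; thus $d$ is symmetric and satisfies the triangle inequality. For a real function $l$, we call $V_i=l(Y_i)$ the {\it response}. Given a kernel $K$, a bandwidth $h=h_n\to0$ and a positive function $\phi$ with $\phi(h)\to0$ and $a_n:=n\phi(h)\to\infty$, put
$$\Delta_i(x)=K\Big(\frac{d(x,X_i)}h\Big),\qquad
Z_n(x)=(\hat r_{n,1}(x),\hat r_{n,2}(x))=\frac1{a_n}\sum_{i=1}^n\Delta_i(x)\,(1,V_i).$$
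The Nadaraya-Watson estimator is $\hat r_n=\hat r_{n,2}/\hat r_{n,1}$, with $0/0=0$. Our purpose is to obtain a large deviation principle (LDP) for $Z_n(x)$ under exponential tails, and to characterize the situations in which it holds uniformly over a compact class $\C\subset\mathcal E$.

For finite dimensional covariates, large deviations of $\hat r_n$ were studied by Louani (1999), Joutard (2006) and Mokkadem {\it et al} (2008), and Gao (2003) treated the uniform error of the density estimator. For functional covariates, Cherfi (2011) stated a uniform result for classes with polynomial covering numbers and asked for a version under metric entropy conditions. The closest work is Louani and Ould Maouloud (2011). Their Theorem 2.1 is an LDP for $Z_n(x)$ when all exponential moments are finite. Their Theorem 2.2 gives the exponent of the uniform error for a Lipschitz kernel bounded away from zero, assuming that this exponent is continuous and that the entropy of $\C$ is $o(a_n)$ at a radius which is $o(nhe^{-Aa_n})$ for every $A$. Moderate deviations were later considered by Liu and Zhao (2013).

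These papers offer sufficient conditions. Theorem \ref{T2} below gives necessary and sufficient ones, for a uniform LDP which contains both the pointwise principle and the Chernoff-type theorem. Propositions \ref{P1} and \ref{P2} turn them into exact bandwidth thresholds. The model for such an equivalence is Wu (1994), who characterized the LDP for the empirical process on a fixed bounded class by total boundedness and the weak law of large numbers. Here the class changes with $n$ and the speed is $o(n)$. Moreover, large responses cannot be truncated, since a single one may cause the deviation.

\section{RESULTS}

Fix a compact set $\C$, possibly a single point. For $x\in\C$, define a measure $\mu_{n,x}(dk,dv)$ on $[0,1]\times\R$ by
$$\mu_{n,x}(B)=\PP\big((\Delta_1(x),V_1)\in B,\ d(x,X_1)\le h\big)/\phi(h).$$
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $K$ is a nonnegative Borel function which vanishes outside $[0,1]$, and $\sup K=1$.
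\item[(A2)] There are finite measures $\mu_x$, with $\int k\,d\mu_x>0$, such that for every bounded continuous $g$ the function $x\mapsto\int g\,d\mu_x$ is continuous and $\int g\,d\mu_{n,x}\to\int g\,d\mu_x$ uniformly on $\C$.
\item[(A3)] For $x\in\C$, the following two limits exist in $(0,\infty]$:
$$\theta_\pm(x)=-\lim_{z\to x,\ y\to\infty}\frac1y\log\PP(\pm V_1>y\,|\,X_1=z).$$
\item[(A4)] For $x\in\C$ and $k<1$, $\ \liminf_n a_n^{-1}\log\big(n\PP(\Delta_1(x)>k)\big)\ge0$.
\end{enumerate}

\noindent{\bf Discussion of hypotheses.} In (A1), $\sup K=1$ is a normalization. Assumption (A2) is a weak form of the usual small ball hypothesis. Under the kernel and small ball assumptions of Louani and Ould Maouloud (2011), and in their notation, $\mu_x$ is the image of $d\tau_0(u)f_v(x)g(v)dv$ under $(u,v)\mapsto(K(u),l(v))$. Assumption (A3) covers bounded, Gaussian and Poisson responses, for which $\theta_\pm=\infty$. It also covers Laplace, logistic and gamma responses. Assumption (A4) is needed only when some $\theta_\pm(x)$ is finite. For the uniform kernel it follows from (A2).

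\medskip
\noindent{\bf Example 1.} The tails must be controlled near $x$, as in (A3), and not only in the limit $\mu_x$. Let $X_1$ be uniform on $[-1,1]$, $K$ uniform, and $\phi(h)=h=n^{-1/2}$. Given $X_1=z$, let $V_1$ have the Student law $t_3$ with probability $|z|$, and be standard normal otherwise. Then $v$ is normal under $\mu_0$. Yet, with probability bounded away from zero, a Student observation falls in $[-h,h]$. Hence $\PP(|\hat r_{n,2}(0)|>1)\ge ca_n^{-3}$. \hfill$\Box$

\medskip
For $t,m\in\R^2$, put $T_x=\{t:-\theta_-(x)<t_2<\theta_+(x)\}$ and
$$\Phi^x(t)=\int\big(e^{k(t_1+t_2v)}-1\big)d\mu_x,\qquad
\Gamma_x(m)=\sup_{t\in T_x}\{\ip tm-\Phi^x(t)\}.$$

\begin{thm}\label{T1}
Assume (A1)-(A3) and let $x\in\C$. If $\theta_+(x)$ or $\theta_-(x)$ is finite, assume also (A4) at $x$. Then $Z_n(x)$ satisfies the LDP with speed $a_n$ and good rate function $\Gamma_x$.
\end{thm}

\begin{rem}\rm
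When $\theta_\pm(x)=\infty$, $\Gamma_x$ is the rate function of Louani and Ould Maouloud (2011). In general the restriction to $T_x$ matters. In the setting of Proposition \ref{P2} below, take $x=0$, an independent standard Laplace response, and a kernel which decreases continuously on $[0,1]$ from $1$ to $K(1)\in(0,1)$. If $a_n/\log n\to\infty$, then (A4) holds, because $\log\phi(\varepsilon h)\asymp\log\phi(h)\ge-\log n$ for fixed $\varepsilon$. Here $\Phi^0$ is finite for $|t_2|<1/K(1)$, whereas $T_0=\{|t_2|<1\}$. So $\Gamma_0$ is not the Legendre transform of $\Phi^0$. A similar effect of exceptional weights is known for deterministic weights; see Ma\"{\i}da {\it et al} (2007).
\end{rem}

We turn to uniform results. Put $r(x)=\int kv\,d\mu_x/\int k\,d\mu_x$. This is the value at $x$ of the regression function $\E(V_1|X_1=\cdot)$ whenever that function is continuous at $x$. Define
\begin{equation}\label{gam}
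\gamma_x(y)=\inf_{s\ge0}\Gamma_x(s,sy)=\sup_{-\theta_-(x)<t<\theta_+(x)}\int\big(1-e^{tk(v-y)}\big)d\mu_x,
\end{equation}
where the second equality is proved in Lemma \ref{L0}, and
$$\beta(x,\lambda)=\min\{\gamma_x(r(x)-\lambda),\gamma_x(r(x)+\lambda)\},\qquad\rho(\lambda)=\inf_{x\in\C}\beta(x,\lambda).$$
Let $\lambda^*\in[0,\infty]$ be the infimum over $x\in\C$ of the essential supremum of $|v-r(x)|$ under $k\,d\mu_x$. It is infinite when all these laws have unbounded support.

Let $\sigma_i$ be random signs and $\eta_i$ be variables with the Laplace density $e^{-|y|}/2$, all independent of each other and of the data. We measure the size of $\C$ by
$$R_n=\E\sup_{x\in\C}\Big|\sum_{i=1}^n\sigma_i\Delta_i(x)\Big|,\qquad
W_n=\E\sup_{x\in\C}\Big|\sum_{i=1}^n\eta_i\Delta_i(x)\Big|.$$
By Jensen's inequality, $R_n\le W_n$. With the law of $X_1$ and $K,h,\phi,\C$ fixed, we consider three classes of responses satisfying (A2)-(A3), and attach a condition to each.
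\begin{center}
\begin{tabular}{ll}
$\V_1$: bounded responses & (C1) $R_n=o(a_n)$\\
$\V_2$: responses with $\theta_\pm\equiv\infty$ & (C2) $R_n=o(a_n)$ and $W_n=O(a_n)$\\
$\V_3$: all responses & (C3) $W_n=o(a_n)$
\end{tabular}
\end{center}

\begin{thm}\label{T2}
Assume (A1), and (A2) for the response $V_1=0$. Let $j\in\{1,2,3\}$, and assume (A4) if $j=3$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition (C$j$) holds.
\item[(b)] For every response in $\V_j$, every open $O\subset\C\times\R^2$ and every closed $F\subset\C\times\R^2$,
\begin{align}
\liminf_n\frac1{a_n}\log\PP\big(\exists x\in\C:(x,Z_n(x))\in O\big)&\ge-\inf_{(x,m)\in O}\Gamma_x(m),\label{LB}\\
\limsup_n\frac1{a_n}\log\PP\big(\exists x\in\C:(x,Z_n(x))\in F\big)&\le-\inf_{(x,m)\in F}\Gamma_x(m).\label{UB}
\end{align}
\item[(c)] For every response in $\V_j$, with $\|\cdot\|_\C$ the supremum norm on $\C$,
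\begin{align*}
\limsup_n\frac1{a_n}\log\PP(\|\hat r_n-r\|_\C>\lambda)&\le-\rho(\lambda)<0&&(\lambda>0),\\
\liminf_n\frac1{a_n}\log\PP(\|\hat r_n-r\|_\C>\lambda)&\ge-\rho(\lambda+)&&(0<\lambda<\lambda^*).
\end{align*}
\item[(d)] For every response in $\V_j$ independent of $X_1$, $\|\hat r_n-r\|_\C\to0$ in probability.
\end{enumerate}
Moreover, if (C1) fails, there is no integrable nonconstant response independent of $X_1$ for which $\|\hat r_n-r\|_\C\to0$ in probability.
\end{thm}

Thus uniform consistency over one of the classes already forces the best possible exponential rate, which is the worst of the pointwise rates. Since $\rho$ is nondecreasing, the two bounds in (c) agree outside a countable set. In the usual models there is no exceptional value.

\begin{cor}\label{C1}
In the setting of Theorem \ref{T2}, assume (C$j$) and take a response in $\V_j$. Suppose that, for each $x\in\C$, the law of $v$ under $k\,d\mu_x$ has no atom or is unbounded on both sides. Then, for every $0<\lambda<\lambda^*$,
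$$\lim_n\frac1{n\phi(h)}\log\PP(\|\hat r_n-r\|_\C>\lambda)=-\rho(\lambda).$$
\end{cor}

The next two propositions make the conditions explicit. Let $\N(\nu)$ be the least number of open $d$-balls of radius $\nu$, centred in $\C$, which cover $\C$.

\begin{pro}\label{P1}
Let $K$ satisfy (A1) and be continuous on $[0,1]$.

(i) Suppose that $\sup_\C\PP(d(x,X_1)\le h)=O(\phi(h))$ and that, for some $\nu_n=o(h)$,
$$\sup_{x\in\C}\PP(|d(x,X_1)-h|\le\nu_n)=o(\phi(h)),\qquad\log\N(\nu_n)=o(a_n).$$
Then (C3) holds.

(ii) Suppose that $\phi$ varies regularly at $0$ with a positive index, and that $\PP(d(x,X_1)\le u)/\phi(u)\to f(x)$ uniformly on $\C$ as $u\to0$, with $f$ positive and continuous. Then (A4) holds, (A2) holds for $V_1=0$, and each of (C1), (C2), (C3) is equivalent to
\begin{equation}\label{ent}
\log\N(h)=o(n\phi(h)).
\end{equation}
\end{pro}

\begin{rem}\rm
Let $X_1$ be uniform on a square, $\C$ an interior segment, $K$ uniform and $nh^2=\log\log n$. Then (\ref{ent}) fails, and the estimator is not uniformly consistent under independent Gaussian noise. A restriction such as (\ref{ent}) must therefore be added to the uniform statements of Cherfi (2011) and of Louani and Ould Maouloud (2011), when their kernel assumptions are read on $[0,1]$.
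\end{rem}

For a Gaussian covariate of infinite dimension, neither entropy condition of Proposition \ref{P1} gives the threshold.

\begin{pro}\label{P2}
Let $\mathcal E=\ell^2$, and let $X_1$ have independent centred normal coordinates with standard deviations $\tau_j\asymp j^{-\alpha}$, where $\alpha>1/2$. Let $\phi(u)=\PP(\|X_1\|\le u)$ and $\C=\{x:\sum_jj^{2s}x_j^2\le1\}$, where $s>\alpha$. Let $K$ satisfy (A1) and $K(1-)=K(1)>0$. Then (A2) holds for $V_1=0$, (A4) holds if $K(1)=1$, and each of (C1), (C2), (C3) is equivalent to
\begin{equation}\label{gau}
\frac{n\phi(h)}{(\log n)^{\alpha/s}}\longrightarrow\infty.
\end{equation}
\end{pro}

\noindent{\bf Example 2.} For Brownian motion in $L_2[0,1]$, written in its Karhunen-Lo\`eve basis, $\alpha=1$. The uniform LDP then needs $a_n\gg(\log n)^{1/s}$, which allows far fewer than $\log n$ observations per ball. Condition (\ref{ent}) would suggest the exponent $1/(2s)$, and Proposition \ref{P1}(i) would require $3/(2s)$. \hfill$\Box$

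\section{PROOFS}

Write $\Delta(x)=(\Delta_i(x))_{i\le n}$, and $\E_X$ for expectation given $X_1,\dots,X_n$. By (A2), the masses of the $\mu_{n,x}$ are bounded by a constant $M$. The suprema below run over Borel subsets of a compact space, so they are universally measurable. We use five known results, in which $c,C$ are absolute constants.

\begin{enumerate}
\item[(T1)] {\it Symmetrization and contraction} (Ledoux and Talagrand (1991), Lemma 6.3, Theorems 4.4 and 4.12). We have $\E\sup_g|\sum(g(X_i)-\E g(X_i))|\le2\E\sup_g|\sum\sigma_ig(X_i)|$. Replacing each $g$ by $\psi\circ g$, where $\psi$ is $L$-Lipschitz and $\psi(0)=0$, multiplies the right side by at most $2L$. If $|c_i|\le1$, then $\PP(\|(c_i\sigma_i)\|>y)\le2\PP(\|\sigma\|>y)$ for every seminorm, and $\E\Psi((c_i\sigma_i))\le\E\Psi(\sigma)$ for every convex $\Psi$.

\item[(T2)] {\it Sudakov minorations.} Let $T\subset[0,1]^n$ have $N$ points. If they are $\delta$-separated in $\ell^2$, then $\E\max_{u\in T}|\ip u\sigma|\ge c\min(\delta\sqrt{\log N},\delta^2)$ (Talagrand (2014), Chapter 5). If they are $\delta$-separated in $\ell^\infty$, then
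$$\E\max_{u\in T}|\ip u\eta|\ge c\delta\log N.$$
Indeed, by Talagrand (1994) and Lata{\l}a (1997, Theorem 1), this expectation is at least $cA$ when all increments have $L_p$ norm at least $A$, with $p=\log N\ge2$. Here $\|\ip u\eta\|_{L_p}\ge p\|u\|_\infty/e$. The case $N<8$ is immediate.

\item[(T3)] {\it Self-bounding functions} (Boucheron {\it et al} (2013), Corollary 3.7 and Theorem 6.12). Let $D\ge0$ be a function of $X_1,\dots,X_n$. Suppose that $0\le D-D_i\le1$ and $\sum_i(D-D_i)\le D$, where $D_i$ does not depend on $X_i$. Then ${\rm Var}\,D\le\E D$ and $\log\E e^{sD}\le(e^s-1)\E D$ for $s\ge0$. On deleting the $i$-th summand to define $D_i$, this applies to suprema of sums $\sum g(X_i)$ with $0\le g\le1$, to $\E_X\sup_\C|\ip{\Delta(x)}\sigma|$, and to
$$G=\E_X\sup_{x\in\C}|\ip{\Delta(x)}\eta|.$$

\item[(T4)] {\it Concentration for the Laplace law} (Bobkov and Ledoux (1997), with Herbst's argument). If $f$ is Lipschitz, $|\partial_if|\le1/2$ and $\|\nabla f\|_2^2\le A$, then $\log\E e^{f(\eta)}\le\E f(\eta)+4A$.

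\item[(T5)] {\it Moment comparison} (Kahane's inequality, and Borell (1974)). For every seminorm, $\E\|\sigma\|^2\le C(\E\|\sigma\|)^2$ and $\E\|\eta\|^2\le C(\E\|\eta\|)^2$.
\end{enumerate}

The first four lemmas assume (A1)-(A3) and do not use (A4). Define $\Phi^x_n$ as $\Phi^x$ with $\mu_{n,x}$ in place of $\mu_x$. Let $\Lambda_x$ equal $\Phi^x$ on the closure of $T_x$ and $+\infty$ elsewhere. A star denotes the Legendre transform.

\begin{lem}\label{L0}
If $t\in T_{x_0}$, then $\Phi_n^x(t)\to\Phi^{x_0}(t)$ as $n\to\infty$ and $x\to x_0$. The function $(x,m)\mapsto\Gamma_x(m)$ has compact level sets, and it vanishes exactly when $m=\bar m(x):=\int k(1,v)\,d\mu_x$. The function $r$ is continuous, $\Gamma_x=\Lambda_x^*$, and (\ref{gam}) holds.
\end{lem}

\pf{Proof} By (A3), there is $p>1$ such that $\E(e^{pt_2V_1}|X_1=z)$ is bounded near $x_0$, and $t\in T_x$ for $x$ near $x_0$. Since $e^{ky}\le1+e^y$ for $k\in[0,1]$, the integrand defining $\Phi$ is uniformly integrable. So (A2) gives the first claim, and also $\Phi^x(t)\to\Phi^{x_0}(t)$. The same argument shows that $\bar m$ and $r$ are continuous.

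It follows that $\Gamma$ is jointly lower semicontinuous. By compactness, for some $s>0$ the four vectors $(\pm s,\pm s)$ lie in every $T_x$, and $\Phi^x$ is bounded at them. Hence $\Gamma_x(m)\ge s\|m\|_1-C$, and the level sets are compact. The only zero of $\Gamma_x$ is $\nabla\Phi^x(0)=\bar m(x)$.

The function $\Lambda_x$ is convex and lower semicontinuous, and $\Lambda_x(ut)\le u\Lambda_x(t)$ for $0<u<1$. Thus $\Gamma_x=\Lambda_x^*$ and $\Gamma_x^*=\Lambda_x$. Letting $t_1\to-\infty$ shows that $\Gamma_x(m)=\infty$ if $m_1<0$. Therefore $\gamma_x(y)=I(0)$, where $I(u)=\inf\{\Gamma_x(m):m_2-ym_1=u\}$. Now $I$ is convex and lower semicontinuous, and $I^*(t)=\Lambda_x(-ty,t)$. The identity $I(0)=-\inf I^*$ gives (\ref{gam}). \eop

\begin{lem}\label{L1}
Put $d_n(x,x')=\E|\Delta_1(x)-\Delta_1(x')|/\phi(h)$. Under (C1), for every $\varepsilon>0$, the largest subset of $\C$ which is $\varepsilon$-separated for $d_n$ has $e^{o(a_n)}$ points.
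\end{lem}

\pf{Proof} By (T1),
$$\E\sup_{x,x'}\Big|\|\Delta(x)-\Delta(x')\|_2^2-\E\|\Delta(x)-\Delta(x')\|_2^2\Big|\le16R_n.$$
Fix a sample for which this supremum and $\E_X\sup_\C|\ip{\Delta(x)}\sigma|$ are both at most $17R_n$. If $d_n(x,x')\ge\varepsilon$, the Cauchy-Schwarz inequality gives $\E\|\Delta(x)-\Delta(x')\|_2^2\ge\varepsilon^2a_n/(2M)$. For large $n$, a separated set of $N$ points therefore yields $N$ vectors which are $\delta$-separated in $\ell^2$, with $\delta^2=\varepsilon^2a_n/(4M)$. Since $R_n=o(\delta^2)$, (T2) gives $\log N\le CR_n^2/\delta^2=o(a_n)$. \eop

The next lemma is the main step. It combines a deterministic net for $d_n$ with a random net in $\ell^\infty$, which controls the weights given to large responses.

\begin{lem}\label{L2}
Assume (C$j$) and take a response in $\V_j$. Let $x_0\in\C$, $t\in T_{x_0}$ and $\delta>0$. There is a neighbourhood $U$ of $x_0$ in $\C$ such that
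$$\limsup_n\frac1{a_n}\log\E\exp\Big(a_n\sup_{x\in U}\ip t{Z_n(x)}\Big)\le\Phi^{x_0}(t)+2\delta.$$
\end{lem}

\pf{Proof} Put $\xi_i=t_1+t_2V_i$, so that the exponent is $S=\sup_U\ip{\Delta(x)}\xi$. Choose $p>1$ with $p^2t\in T_{x_0}$ and $\Phi^{x_0}(pt)/p<\Phi^{x_0}(t)+\delta$, and let $q=p/(p-1)$. By (A3), there are $b,B\ge0$ and a ball $U'\subset\mathcal E$ around $x_0$ such that, for $z\in U'$ and $y\ge0$,
\begin{equation}\label{tail}
\PP(|\xi_1|>B+by\,|\,X_1=z)\le e^{-y},\qquad\E(e^{p^2\xi_1}|X_1=z)\le B.
\end{equation}
If $j=1$ we take $b=0$. If $j=2$, any $b>0$ may be prescribed. By Lemma \ref{L0}, there is a closed ball $U$ of $\C$ around $x_0$, of radius smaller than that of $U'$, such that
\begin{equation}\label{loc}
\limsup_n\sup_{x\in U}\Phi_n^x(pt)/p\le\Phi^{x_0}(t)+\delta.
\end{equation}
Replace $\xi_i$ by $0$ when $X_i\notin U'$. For large $n$ this does not change $\ip{\Delta(x)}\xi$ for any $x\in U$.

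Fix $\varepsilon>0$. Below, $C_1,C_2,C_3$ depend neither on $n$ nor on $\varepsilon$. By Lemma \ref{L1}, there is a Borel map $\pi:U\to U$ with $N=e^{o(a_n)}$ values and $d_n(x,\pi x)\le\varepsilon$. Put
$$D=\sup_{x\in U}\|\Delta(x)-\Delta(\pi x)\|_1.$$
By (T1), $\E D\le\varepsilon a_n+8R_n$.

Now condition on $X_1,\dots,X_n$. In each fibre of $\pi$, choose a maximal set of points whose vectors $\Delta(x)$ are $1/(4qb)$-separated in $\ell^\infty$; this is a single point if $b=0$. By (T2) we obtain in all $L\le Ne^{4qbG/c}$ points $x_1,\dots,x_L$. We can partition $U$ into cells $U_1,\dots,U_L$ so that, for $x\in U_k$, the vector $u=\Delta(x)-\Delta(x_k)$ satisfies
$$2qb\|u\|_\infty\le1/2,\qquad\|u\|_2^2\le\|u\|_1\le2D.$$

Let $S_k(y)=\sup_{x\in U_k}\ip{\Delta(x)-\Delta(x_k)}y$. By (\ref{tail}), $\xi_i=\xi_i'+\xi_i''$, where $|\xi_i'|\le B$ and $|\xi_i''|$ is stochastically smaller than $b|\eta_i|$. In particular $|\E_X\xi_i''|\le b$. For convex $\Psi$, symmetrization and contraction give
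$$\E_X\Psi(\xi''-\E_X\xi'')\le\E_X\Psi\big((2\sigma_i\xi_i'')\big)\le\E_X\Psi(2b\eta).$$
Taking $\Psi=e^{qS_k}$ and using (T4), we obtain
\begin{equation}\label{cell}
\frac1q\log\E_Xe^{qS_k(\xi)}\le2(B+b)D+\frac1q\log\E_Xe^{2qbS_k(\eta)}\le4bG+C_1D.
\end{equation}

By (\ref{tail}) and Jensen's inequality, the convex functions $u\mapsto\log\E(e^{pu\xi_1}|X_1=z)$ are uniformly bounded on an open interval containing $[0,1]$. So they are uniformly Lipschitz on $[0,1]$. Comparing $x_k$ with $\pi x_k$, we get
\begin{equation}\label{centre}
\E_Xe^{p\ip{\Delta(x_k)}\xi}\le He^{C_2D},\qquad H:=\sum_{x\in\pi(U)}\E_Xe^{p\ip{\Delta(x)}\xi}.
\end{equation}
Since $e^S\le\sum_ke^{\ip{\Delta(x_k)}\xi+S_k(\xi)}$, H\"older's inequality, (\ref{cell}) and (\ref{centre}) yield
$$\E_Xe^S\le NH^{1/p}\exp(C_0qbG+C_3D),$$
with $C_0$ absolute. A second application of H\"older's inequality gives
$$\E e^S\le N(\E H)^{1/p}\big(\E e^{2C_0q^2bG}\big)^{1/(2q)}\big(\E e^{2qC_3D}\big)^{1/(2q)}.$$
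Here $\E H\le N\exp(a_n\sup_U\Phi_n^x(pt))$. By (\ref{loc}) and (T3),
$$\limsup_n\frac{\log\E e^S}{a_n}\le\Phi^{x_0}(t)+\delta+\limsup_n\Big[\big(e^{2C_0q^2b}-1\big)\frac{W_n}{a_n}\Big]+\varepsilon e^{2qC_3}.$$
The third term is zero if $j=1$ or $j=3$. If $j=2$, it is at most $\delta$ when $b$ is prescribed small enough, which is possible because $q$ was chosen before $b$. It remains to let $\varepsilon\to0$. \eop

\begin{lem}\label{L3}
Under (C$j$), the bound (\ref{UB}) holds for every response in $\V_j$.
\end{lem}

\pf{Proof} Apply Lemma \ref{L2} to the four vectors $(\pm s,\pm s)$ of the proof of Lemma \ref{L0}, and cover $\C$ by finitely many neighbourhoods. Markov's inequality gives
$$\limsup_na_n^{-1}\log\PP\Big(\sup_\C\|Z_n(x)\|_1>L\Big)\le C-sL.$$
So we may assume that $F$ is compact. Let $A<\inf_F\Gamma$. For $(x_0,m_0)\in F$, choose $t\in T_{x_0}$ and $\delta>0$ with $\ip t{m_0}-\Phi^{x_0}(t)>A+3\delta$, and take $U$ from Lemma \ref{L2}. For large $n$, the graph of $Z_n$ meets $U\times\{m:\ip t{m-m_0}>-\delta\}$ with probability at most $e^{-Aa_n}$. Finitely many of these sets cover $F$. \eop

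\pf{Proof of Theorem \ref{T1}} For the class $\{x\}$ we have $W_n\le(2Ma_n)^{1/2}$. The upper bound thus follows from Lemma \ref{L3}, and $\Gamma_x$ is good by Lemma \ref{L0}.

For the lower bound, take $L>0$ with $\mu_x(|v|=L)=0$. Call the $i$-th observation {\it large} if $d(x,X_i)\le h$ and $|V_i|>L$. Let $n'$ be $n$ or $n-1$. Let $Z_n'$ be the contribution of the first $n'$ observations to $Z_n(x)$, and $A_n$ the event that none of them is large. By (A2),
$$\frac1{a_n}\log\E\big[e^{a_n\ip t{Z_n'}}\one_{A_n}\big]\longrightarrow\Phi_L(t):=\int\big(\one_{\{|v|\le L\}}e^{k(t_1+t_2v)}-1\big)d\mu_x.$$
The limit is finite and differentiable on $\R^2$. The G\"artner-Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6), applied conditionally on $A_n$, gives for open $O\subset\R^2$
\begin{equation}\label{GE}
\liminf_na_n^{-1}\log\PP(Z_n'\in O,A_n)\ge-\inf_O\Phi_L^*.
\end{equation}

We now add one large observation. Put $J(y)=\theta_+(x)y$ for $y>0$, $J(y)=\theta_-(x)|y|$ for $y<0$, and $J(0)=0$. Let $y>0$ with $J(y)<\infty$. By (A3) and (A4), for $0<k<1$ and $\delta>0$,
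$$n\PP\big(\Delta_1(x)>k,\ y<V_1/a_n\le y+\delta\big)\ge e^{-a_n(J(y)+o(1))}.$$
Such an observation contributes to $Z_n(x)$ a vector as close to $(0,y)$ as we wish, if $k$ is near $1$, $\delta$ is small and $n$ is large. The $n$ events that the $i$-th observation is of this kind and no other is large are disjoint. The case $y<0$ is symmetric. Using independence and (\ref{GE}), with $n'=n$ when $y=0$, we obtain the lower bound of the LDP with the function
$$I(m)=\inf_{L,y}\{\Phi_L^*(m-(0,y))+J(y)\}.$$
Since $\Phi_L$ increases to $\Phi^x$, $I$ is a decreasing limit of nonnegative convex functions, and $I^*(t)=\Phi^x(t)+J^*(t_2)=\Lambda_x(t)$. The lower semicontinuous hull of $I$ is therefore $\Lambda_x^*=\Gamma_x$. A function and its hull have the same infimum over an open set. \eop

\pf{Proof of Theorem \ref{T2}} {\it (a) implies (b).} The upper bound is Lemma \ref{L3}. For (\ref{LB}), apply Theorem \ref{T1} to each section of $O$.

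\medskip
{\it (b) implies (c).} Consider the closed set
$$F_\lambda=\{(x,m):m_1\ge0,\ |m_2-r(x)m_1|\ge\lambda m_1\}.$$
It contains $(x,0)$ and does not contain $(x,\bar m(x))$. If $(x,m)\in F_\lambda$, the segment from $\bar m(x)$ to $m$ contains a point $s(1,r(x)\pm\lambda)$ with $s\ge0$. By convexity, $\Gamma_x$ is no larger there than at $m$. Thus $\inf_{F_\lambda}\Gamma=\rho(\lambda)$. This shows that $\rho$ is nondecreasing and, by Lemma \ref{L0}, positive. If $\|\hat r_n-r\|_\C>\lambda$, the graph of $Z_n$ meets $F_\lambda$, which proves the upper bound.

Let $\lambda<\lambda'<\lambda^*$ and $x\in\C$. For at least one of $y=r(x)\pm\lambda'$, the measure $k\,d\mu_x$ charges both $\{v>y\}$ and $\{v<y\}$. By (\ref{gam}), $\beta(x,\lambda')<\mu_x(k>0)=\Gamma_x(0,0)$. So the infimum defining $\beta(x,\lambda')$ may be restricted to $s>0$. The corresponding points lie in the open set $\{m_1>0,\ |m_2/m_1-r(x)|>\lambda\}$. Apply (\ref{LB}) and let $\lambda'\downarrow\lambda$.

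\medskip
It is clear that (c) implies (d).

\medskip
{\it The last assertion.} A response independent of $X_1$ satisfies (A2), with $\mu_x$ a product measure and $r=\E V_1$. Suppose that it is nonconstant and that $\|\hat r_n-r\|_\C\to0$ in probability. We prove (C1).

Put $S(x)=\sum_i\Delta_i(x)$ and consider the random seminorm
$$\|y\|_*=\sup_{x\in\C}|\ip{\Delta(x)}y|/S(x),\qquad 0/0=0.$$
Then $\|(V_i-r)\|_*\to0$ in probability. Let $(V_i')$ be an independent copy of $(V_i)$, and let $\xi_i$ be $V_i-V_i'$ clipped to $[-1,1]$. By (T1), $\|\xi\|_*\to0$ in probability. By Jensen's inequality, (T1) and (T5),
$$\E_X\|\xi\|_*\ge\E|\xi_1|\,\E_X\|\sigma\|_*,\qquad\E_X\|\xi\|_*^2\le C(\E_X\|\sigma\|_*)^2.$$
The Paley-Zygmund inequality then shows that $\E_X\|\sigma\|_*\to0$ in probability.

Write $S=S_++S_-$ according to the sign of $\sigma_i$. With probability tending to one, $\|\sigma\|_*\le1/3$, and then $S\le3\min(S_+,S_-)$ on $\C$. Condition on $\sigma$ and on the $X_i$ with $\sigma_i=1$, and choose $x^*$ with $S_+(x^*)\ge\sup S_+-1$. The conditional mean of $S_-(x^*)$ is at most $Ma_n$, and on the above event
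$$\sup S\le3+3S(x^*)\le3+9S_-(x^*).$$
Hence $\sup S=O_\PP(a_n)$, and
$$\E_X\sup_\C|\ip{\Delta(x)}\sigma|\le\sup S\cdot\E_X\|\sigma\|_*=o_\PP(a_n).$$
The left side has mean $R_n$ and, by (T3), variance at most $R_n$. Chebyshev's inequality forces $R_n=o(a_n)$.

\medskip
{\it (d) implies (a).} Each class contains the response given by an independent random sign. So (C1) holds and $\sup S=O_\PP(a_n)$. This settles $j=1$.

If $j=3$, take $V_i=\eta_i$. Then $\|\eta\|_*\to0$ in probability, and by (T5) and the Paley-Zygmund inequality so does $\E_X\|\eta\|_*$. Hence $G=o_\PP(a_n)$, and (T3) gives $W_n=o(a_n)$ as above.

If $j=2$, suppose that $W_{n_k}\ge k^2a_{n_k}$ along a subsequence. Choose $0=y_0<y_1<\cdots$ with $n_ke^{-y_k}\to0$, and put $V_i=\eta_i/k$ when $y_{k-1}<|\eta_i|\le y_k$. This response is symmetric. It lies in $\V_2$, because $|V_i|\le y_k+|\eta_i|/k$ for every $k$. By (d), $\sup_\C|\ip{\Delta(x)}V|=o_\PP(a_n)$. For $n=n_k$, with probability tending to one, $|\eta_i|/k\le|V_i|$ for all $i\le n$. So, by (T1), the variable $Q=\sup_\C|\ip{\Delta(x)}\eta|$ satisfies $\PP(Q>ka_n)\to0$. On the other hand, $\E Q=W_n$, and $\E Q^2\le C\E G^2\le C(W_n^2+W_n)$ by (T5) and (T3). Hence $\PP(Q\ge k^2a_n/2)$ stays away from zero, a contradiction. \eop

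\pf{Proof of Corollary \ref{C1}} It suffices to show that each $\gamma_x$ is upper semicontinuous. Then $\rho$ is too and, being nondecreasing, it is right-continuous. By (\ref{gam}),
$$\gamma_x(y)=\mu_x(k>0)-\inf_t\int_{\{k>0\}}e^{tk(v-y)}d\mu_x.$$
Suppose that $k\,d\mu_x$ charges both sides of $y$. For all $y'$ near $y$, the infimum may then be restricted to $|t|\le L$ for some $L$. It changes by a factor at most $e^{L|y-y'|}$, so $\gamma_x$ is continuous at $y$.

Otherwise there is no atom at $y$ and, say, $v<y$ almost everywhere on $\{k>0\}$. Then $\theta_+(x)=\infty$. Indeed, a finite value would keep $\PP(V_1>y+1|X_1=z)$ away from zero near $x$, and $k\,d\mu_x$ would charge $\{v\ge y+1\}$. Letting $t\to\infty$ gives $\gamma_x(y)=\mu_x(k>0)$, which is the maximum of $\gamma_x$. \eop

For the propositions we bound $W_n$ by brackets which are averages of simpler functions. The device comes from PAC-Bayesian bounds; see Catoni (2007), and Langford and Shawe-Taylor (2002) for the Gaussian perturbation used later. Write $\Delta(x,z)=K(d(x,z)/h)$.

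\begin{lem}\label{L4}
Let $A$ be a constant. Suppose that, for every $\varepsilon>0$ and all large $n$, there are a probability space $(\Omega,\Pi)$, jointly measurable functions $g_\omega,\chi_\omega:\mathcal E\to[0,1]$, a Borel set $\mathcal B\subset\mathcal E$ and probability measures $(\Pi_x)_{x\in\C}$ on $\Omega$ such that

(i) $\E g_\omega(X_1)\le A\phi(h)$, $\E\chi_\omega(X_1)\le\varepsilon\phi(h)$ and $\PP(X_1\in\mathcal B)\le\varepsilon\phi(h)$;

(ii) the relative entropy of each $\Pi_x$ with respect to $\Pi$ is at most $\kappa_n=o(a_n)$;

(iii) $|\Delta(x,z)-\int g_\omega(z)d\Pi_x|\le A\int\chi_\omega(z)d\Pi_x$ for $x\in\C$ and $z\notin\mathcal B$.

\noindent Then $W_n=o(a_n)$.
\end{lem}

\pf{Proof} For nonnegative random variables $F_\omega$, the entropy inequality and Jensen's inequality give $\E\sup_x\int F_\omega d\Pi_x\le\kappa_n+\log\int\E e^{F_\omega}d\Pi$. Let $0<t\le1/2$. For $F_\omega=t|\sum\eta_ig_\omega(X_i)|$ we have $\E e^{F_\omega}\le2e^{2t^2Aa_n}$, because $(1-t^2g^2)^{-1}\le1+2t^2g$. For $F_\omega=\frac12\sum|\eta_i|\chi_\omega(X_i)$ we have $\E e^{F_\omega}\le e^{\varepsilon a_n}$, because $(1-\chi/2)^{-1}\le1+\chi$. The left side of (iii) is at most $1$ on $\mathcal B$. Therefore
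$$W_n\le(\kappa_n+1)/t+2tAa_n+2A(\kappa_n+\varepsilon a_n)+\varepsilon a_n.$$
Divide by $a_n$, let $n\to\infty$, and then let $t,\varepsilon\to0$. \eop

\pf{Proof of Proposition \ref{P1}} (i) Let $\Omega$ be a minimal $\nu_n$-net with the uniform law, $\Pi_x$ the point mass at a nearest net point, and $\mathcal B=\emptyset$. With $w_K$ the modulus of continuity of $K$ on $[0,1]$, Lemma \ref{L4} applies to $g_\omega=\Delta(\omega,\cdot)$ and
$$\chi_\omega(z)=\max\big\{w_K(\nu_n/h)\one_{\{d(\omega,z)\le h\}},\ \one_{\{|d(\omega,z)-h|\le\nu_n\}}\big\}.$$

(ii) If $\alpha$ is the index of $\phi$, then $\PP(d(x,X_1)\le uh)/\phi(h)\to f(x)u^\alpha$ uniformly on $\C$, for each $u>0$. This gives (A2) for $V_1=0$. It also gives (A4), since $\{K>k\}$ contains an interval.

Let $0<\varepsilon\le1$, and consider $\varepsilon h$-separated points of $\C$ within distance $3h$ of some $x\in\C$. The balls of radius $\varepsilon h/3$ around them are disjoint and lie in the ball of radius $4h$ around $x$. Comparing probabilities gives $\N(\varepsilon h)\le C_\varepsilon\N(3h)$ for large $n$. Thus (\ref{ent}) implies the hypotheses of (i), with $\nu_n/h\to0$ slowly enough, and (C3) follows. Conversely, points at distance at least $3h$ have disjoint balls of radius $h$, so their $d_n$-distance is bounded below. Under (C1), Lemma \ref{L1} gives $\log\N(3h)=o(a_n)$, and (\ref{ent}) follows. \eop

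\pf{Proof of Proposition \ref{P2}} Write $X$ for $X_1$. Constants may depend on $(\tau_j)$ and $s$.

\medskip
{\it Small balls.} We use exponential tilting, a classical method for this purpose (see Lifshits (1997)). Let $\vartheta\to\infty$ solve $\sum_j\tau_j^2/(1+2\vartheta\tau_j^2)=h^2$. For $y\in\ell^2$, put
$$u_y(z)=\vartheta(\|z-y\|^2-h^2),\quad L_y=\E e^{-u_y(X)},\quad J=\vartheta^{1/(2\alpha)},\quad D=\vartheta^{1/(2s)}=J^{\alpha/s}.$$
Under $d\PP_y=L_y^{-1}e^{-u_y(X)}d\PP$, the coordinates of $\sqrt\vartheta(X-y)$ are independent and normal, with means and variances
$$m_j=\frac{-\sqrt\vartheta\,y_j}{1+2\vartheta\tau_j^2},\qquad e_j=\frac{\vartheta\tau_j^2}{1+2\vartheta\tau_j^2}\le\frac12.$$
We have $\sum e_j=\vartheta h^2\asymp J$ and $B^2:=2\sum e_j^2\asymp J$. For $y\in\C$, $\sum m_j^2\le\sum y_j^2/(8\tau_j^2)\le C$. Gaussian integration gives
$$\frac{L_y}{L_0}=\exp\Big(-\sum_j\frac{\vartheta y_j^2}{1+2\vartheta\tau_j^2}\Big),\qquad
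-\log L_0=\sum_j\Big(\frac12\log(1+2\vartheta\tau_j^2)-e_j\Big)\asymp J.$$

For large $n$ and all $y$, the characteristic function of $u_y(X)/B$ under $\PP_y$ has modulus at most
$$\prod_j(1+4e_j^2t^2/B^2)^{-1/4}\le(1+t^2/4)^{-1}.$$
Indeed, the numbers $4e_j^2/B^2$ are uniformly small and have sum $2$, so they split into four groups of sum at least $1/4$. Under $\PP_y$ we may write, with independent standard normal $N_j$,
$$u_y(X)=\sum e_j(N_j^2-1)+2\sum m_j\sqrt{e_j}N_j+\sum m_j^2.$$
Hence $u_y(X)/B$ is asymptotically standard normal, uniformly in $y\in\C$. By Fourier inversion, the density $p_y$ of $u_y(X)$ under $\PP_y$ satisfies $Bp_y\le C$ for all $y$, and $Bp_y(u)\to(2\pi)^{-1/2}$ for fixed $u$, uniformly in $y\in\C$.

Under $\PP$ the density is $L_ye^up_y(u)$. Integrating over $u\le0$ gives $\phi(h)\sim L_0/(B\sqrt{2\pi})$. Consequently,
\begin{equation}\label{dens}
\text{for every }y\in\ell^2,\text{ the density of }u_y(X)\text{ is at most }C\phi(h)e^u.
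\end{equation}
Also, $\PP(u_x(X)\le0)/\phi(h)\to f(x):=\exp(-\frac12\sum x_j^2/\tau_j^2)$ uniformly on $\C$. Here we use that the series converges uniformly on $\C$, because $s>\alpha$. In particular $f$ is positive and continuous.

Since $\|z-x\|^2/h^2=1+u_x(z)/(\vartheta h^2)$ and $\vartheta h^2\to\infty$, we have for every $A$
\begin{equation}\label{edge}
\sup\{|\Delta(x,z)-K(1)|:-A\le u_x(z)\le0\}\longrightarrow0.
\end{equation}
With (\ref{dens}), this gives $\E|\Delta(x,X)-K(1)\one_{\{u_x(X)\le0\}}|=o(\phi(h))$ uniformly in $x$. So (A2) holds for $V_1=0$, with $\mu_x=f(x)\delta_{(K(1),0)}$, and (A4) holds if $K(1)=1$.

Finally, $\log n=\log a_n+\log(1/\phi(h))$ and $\log(1/\phi(h))\asymp J$. Thus (\ref{gau}) is equivalent to $D=o(a_n)$. We shall use the classical estimate $\log\N(\nu)\asymp\nu^{-1/s}$ as $\nu\to0$ (Wainwright (2019), Chapter 5). It gives $\log\N(A\vartheta^{-1/2})\asymp D$ for fixed $A$.

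\medskip
{\it (C1) implies (\ref{gau}).} Let $x,x'\in\C$ satisfy $\|x-x'\|\ge A\vartheta^{-1/2}$. By the parallelogram identity, $u_{(x+x')/2}\le-A^2/4$ on the intersection of their balls of radius $h$. By (\ref{dens}), this intersection has probability at most $C\phi(h)e^{-A^2/4}$. For a large fixed $A$, it follows that $d_n(x,x')$ is bounded below. Lemma \ref{L1} gives $D=o(a_n)$.

\medskip
{\it (\ref{gau}) implies (C3).} We apply Lemma \ref{L4}. Put
$$b_j=\min\{1,(D/j)^{2s}\},\qquad Q(z)=\vartheta\sum_jb_jz_j^2.$$
Then $\sum b_j\le CD$. Let $\C_0\subset\C$ be a $\vartheta^{-1/2}$-net with at most $e^{CD}$ points. For $x\in\C$, let $c=c(x)$ be a nearest net point. Then
\begin{equation}\label{CM}
\sum_j\frac{(x_j-c_j)^2}{b_j}\le\|x-c\|^2+D^{-2s}\sum_jj^{2s}(x_j-c_j)^2\le\frac5\vartheta.
\end{equation}
By the Cauchy-Schwarz inequality,
\begin{equation}\label{shift}
u_x(z)\ge u_c(z)-2\sqrt{5Q(z-c)}\ge u_c(z)-20-Q(z-c)/4.
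\end{equation}

For a constant $A_1$, define
$$\mathcal B=\bigcup_{c\in\C_0}\{z:Q(z-c)>A_1D,\ u_c(z)\le20+Q(z-c)/4\}.$$
On the set indexed by $c$ we have $20-A_1D/4+Q(z-c)/2-u_c(z)\ge0$. Its probability is therefore at most
$$e^{20-A_1D/4}L_c\int e^{Q(X-c)/2}d\PP_c\le CB\phi(h)\,e^{-A_1D/4}\exp\sum_j(b_j+m_j^2).$$
The last sum is $O(D)$, and $B$ is bounded by a power of $D$. So we can fix $A_1$ such that $\PP(X\in\mathcal B)=o(\phi(h))$.

Let $0<\varepsilon\le1/8$, and let $\zeta$ have independent centred normal coordinates with variances $\varepsilon^2b_j/(\vartheta D)$. On $\Omega=\C_0\times\ell^2$, let $\Pi$ be the law of $(c,c+\zeta)$ with $c$ uniform and independent of $\zeta$, and let $\Pi_x$ be the law of $(c(x),x+\zeta)$. By (\ref{CM}), the relative entropy is at most $CD+5D/(2\varepsilon^2)=o(a_n)$. This is (ii). For $\omega=(c,y)$, put
$$g_\omega(z)=K(1)\one_{\{u_y(z)\le0,\ Q(z-c)\le A_1D\}},\qquad\chi_\omega(z)=\chi(u_y(z)),$$
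where $\chi(u)=\max\{e^{-|u|/\varepsilon},\min(1,\varepsilon e^{-2u})\}$. Since $\int\chi(u)e^udu\le C\sqrt\varepsilon$, (\ref{dens}) gives (i), with $C\sqrt\varepsilon$ in place of $\varepsilon$.

To check (iii), let $z\notin\mathcal B$, $c=c(x)$ and $u=u_x(z)$. If $Q(z-c)>A_1D$, then $u>0$ by (\ref{shift}), and the left side of (iii) is zero. Otherwise $Q(z-x)\le2A_1D+2$. Consider
$$\Xi=u_{x+\zeta}(z)-u=-2\vartheta\ip{z-x}\zeta+\vartheta\|\zeta\|^2.$$
The first term is centred normal with variance $4\varepsilon^2Q(z-x)/D\le C\varepsilon^2$. The second has the law of $\varepsilon^2D^{-1}\sum b_jN_j^2$. Hence $\E e^{|\Xi|/\varepsilon}\le A_2$, where $A_2$ does not depend on $\varepsilon,n,x,z$. It follows that
$$\big|\one_{\{u\le0\}}-\PP(u+\Xi\le0)\big|\le\PP(|\Xi|\ge|u|)\le A_2\chi(u).$$
By (\ref{edge}), $|\Delta(x,z)-K(1)\one_{\{u\le0\}}|\le\chi(u)$ for large $n$. So the left side of (iii) is at most $(1+A_2)\chi(u)$. Since $\log\chi$ is $1/\varepsilon$-Lipschitz,
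$$\int\chi_\omega(z)d\Pi_x=\E\chi(u+\Xi)\ge\chi(u)\,\E e^{-|\Xi|/\varepsilon}\ge\chi(u)/A_2.$$
This proves (iii) with the constant $A_2(1+A_2)$, and Lemma \ref{L4} gives (C3). \eop

\section*{REFERENCES}
\begin{enumerate}
\item \textsc{Bobkov, S. and Ledoux, M.} (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. {\it Probab. Theory Related Fields}, {\bf 107}, 383--400.
\item \textsc{Borell, C.} (1974). Convex measures on locally convex spaces. {\it Ark. Mat.}, {\bf 12}, 239--252.
\item \textsc{Boucheron, S., Lugosi, G. and Massart, P.} (2013). {\it Concentration Inequalities}. Oxford University Press.
\item \textsc{Catoni, O.} (2007). {\it PAC-Bayesian Supervised Classification}. IMS Lecture Notes Monograph Series, {\bf 56}.
\item \textsc{Cherfi, M.} (2011). Large deviations theorems in nonparametric regression on functional data. {\it C. R. Math. Acad. Sci. Paris}, {\bf 349}, 583--585. arXiv:0902.3137.
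\item \textsc{Dembo, A. and Zeitouni, O.} (1998). {\it Large Deviations Techniques and Applications}. Second edition, Springer.
\item \textsc{Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P.} (2010). Rate of uniform consistency for nonparametric estimates with functional variables. {\it J. Statist. Plann. Inference}, {\bf 140}, 335--352.
\item \textsc{Ferraty, F. and Vieu, P.} (2006). {\it Nonparametric Functional Data Analysis}. Springer.
\item \textsc{Gao, F.} (2003). Moderate deviations and large deviations for kernel density estimators. {\it J. Theoret. Probab.}, {\bf 16}, 401--418.
\item \textsc{Joutard, C.} (2006). Sharp large deviations in nonparametric estimation. {\it J. Nonparametr. Stat.}, {\bf 18}, 293--306.
\item \textsc{Langford, J. and Shawe-Taylor, J.} (2002). PAC-Bayes and margins. {\it Advances in Neural Information Processing Systems}, {\bf 15}.
\item \textsc{Lata{\l}a, R.} (1997). Sudakov minoration principle and supremum of some processes. {\it Geom. Funct. Anal.}, {\bf 7}, 936--953.
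\item \textsc{Ledoux, M. and Talagrand, M.} (1991). {\it Probability in Banach Spaces}. Springer.
\item \textsc{Lifshits, M. A.} (1997). On the lower tail probabilities of some random series. {\it Ann. Probab.}, {\bf 25}, 424--442.
\item \textsc{Liu, Q. and Zhao, S.} (2013). Pointwise and uniform moderate deviations for nonparametric regression function estimator on functional data. {\it Statist. Probab. Lett.}, {\bf 83}, 1372--1381.
\item \textsc{Louani, D.} (1999). Some large deviations limit theorems in conditional nonparametric statistics. {\it Statistics}, {\bf 33}, 171--196.
\item \textsc{Louani, D. and Ould Maouloud, S. M.} (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.
\item \textsc{Ma\"{\i}da, M., Najim, J. and P\'ech\'e, S.} (2007). Large deviations for weighted empirical mean with outliers. {\it Stochastic Process. Appl.}, {\bf 117}, 1373--1403.
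\item \textsc{Mokkadem, A., Pelletier, M. and Thiam, B.} (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression. {\it Math. Methods Statist.}, {\bf 17}, 146--172.
\item \textsc{Talagrand, M.} (1994). The supremum of some canonical processes. {\it Amer. J. Math.}, {\bf 116}, 283--325.
\item \textsc{Talagrand, M.} (2014). {\it Upper and Lower Bounds for Stochastic Processes}. Springer.
\item \textsc{Wainwright, M. J.} (2019). {\it High-Dimensional Statistics}. Cambridge University Press.
\item \textsc{Wu, L.} (1994). Large deviations, moderate deviations and LIL for empirical processes. {\it Ann. Probab.}, {\bf 22}, 17--27.
\end{enumerate}

\end{document}
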